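# Efficiency of the least squares term in weighted expected residual minimization: a characterization of normal noise

Claude

*Autonomous unpublished manuscript*

*Keywords:* Stochastic variational inequality; Weighted expected residual; Regularized gap function; Normal distribution; Mean square error

**Abstract.** This paper asks whether the least squares term of weighted expected residual minimization brings the decision closer, in mean square, to the random solution of a stochastic variational inequality. A weight is called safe if it never does worse than least absolute deviation alone, whatever the feasible set and the constant term. We consider smooth, uniformly strongly monotone and Lipschitz mappings in dimension $n\ge2$, with nondegenerate noise having finite fourth moments. We show that a safe weight exists only if the noise is normal up to an atom at its mean. For stochastic affine mappings with a deterministic nonlinear perturbation, all weights are safe if and only if the mapping is affine with the regularization matrix as its coefficient, the noise is normal up to an atom at its mean of mass at most $1/2$, and distance is measured by the noise covariance. In this case, with normal noise, the largest factor by which the error can be reduced is asymptotic to $n/(2\log n)$. Dimension-free bounds on the loss are also given for noise satisfying a Poincaré inequality and, for isotropic noise close to normal, for small perturbations of the mapping.

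## 1. Introduction

When the data of a variational inequality are random, its solution $x^*(\omega)$ changes with the scenario, and a decision taken in advance has to be a compromise. Expected residual minimization (ERM), introduced by Chen and Fukushima [5], selects the decision with the least mean residual. Luo and Lin [14] took Fukushima's regularized gap function $g$ [9] as the residual, and Ma et al. [15] treated affine mappings with a nonlinear perturbation. Conditions for convexity were given in [1]. Error bounds, as in [6], justify this approach by controlling the mean distance from the decision to $x^*(\omega)$.

Lu and Li [12] regarded ERM as a least absolute deviation (LAD) method and added a least squares (LS) term, which gives the weighted model
$$\min_{x\in S}\ \lambda\,\mathbb E[g(x,\omega)]+(1-\lambda)\,\mathbb E[g(x,\omega)^2].\tag{WERM}$$
Their motivation was that, in regression, LS is more efficient than LAD under normal noise. The model has been extended to nonlinear and vector problems [13,19]. These works study properties of the model and convergence of its approximations for a given weight. To our knowledge, the solutions for different weights have not been compared.

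The analogy with regression does not settle this comparison. Without constraints, $g$ is already a squared residual, so the LS term is a fourth power. With constraints, different weights produce different decisions even when the distribution is known exactly. We therefore ask: *when does the LS term bring the decision closer to $x^*(\omega)$ in mean square?* This error is what we mean by efficiency. The sampling variance of discrete approximations is a different matter and is not studied here.

We first consider affine mappings with additive noise whose matrix equals the regularization matrix, and measure distance by the noise covariance. Under normal noise, the error then decreases monotonically as weight is moved to the LS term. For every $\lambda<1$, the largest possible gain is a factor $(1+o(1))n/(2\log n)$. Under other noise, the loss is at most the Poincaré constant.

Our main result is the converse, proved for $n\ge2$ under assumptions (A1) and (A2) below. If a single weight $\lambda<1$ never does worse than ERM, then the noise is normal up to an atom at its mean. If moreover the nonlinear perturbation is deterministic, then the form of the mapping and the norm are forced as well. Pure LS tolerates the atom exactly when its mass is at most $1/2$.

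The closest work we know is that of Kitagawa, Lee and Qiu [11]. For a choice between two treatments, they showed that minimizing the mean square regret gives a tilted probability matching rule. Gaussian integration by parts for a perturbed maximum is used by Berthet et al. [3], whose Fenchel–Young losses have the form of the residuals (7) and (11) below. Our characterization is in the tradition of Gauss's characterization of the normal law (see [10]), and its proof ends with Stein's differential equation argument. Bodies with a spike, used in Theorem 3.2, are known bad examples for constrained least squares [4,16].

Section 2 fixes the setting. Section 3 gives the efficiency results, Section 4 proves the converse, and Section 5 concludes.

## 2. Preliminaries

We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, $\|x\|_A^2=x^\top Ax$, and $t_+=\max\{t,0\}$. The Euclidean projection onto $S$ is denoted by $\Pi$. Let $F(x,\omega)=M(\omega)x+Q(x,\omega)$ be measurable in $\omega$. We assume the following throughout.

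**(A1)** Each $F(\cdot,\omega)$ is $C^2$, $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$, with $\mu,L>0$ independent of $\omega$. Its second derivatives are bounded on bounded sets, uniformly in $\omega$.

**(A2)** $\mathbb E|F(0,\omega)|^4<\infty$, and $F(z,\omega)$ has a positive definite covariance matrix for each $z$.

An *instance* is a pair $(S,q)$, where $S\subseteq\mathbb R^n$ is nonempty, closed and convex, and $q\in\mathbb R^n$. Put $F_q=F+q$, and let $x^*(\omega)$ be the unique point of $S$ with $F_q(x^*,\omega)\cdot(y-x^*)\ge0$ for all $y\in S$. Given $\alpha>0$ and a symmetric positive definite matrix $G$, define
$$g(x,\omega)=\max_{y\in S}\Big\{F_q(x,\omega)\cdot(x-y)-\frac\alpha2\|x-y\|_G^2\Big\},\qquad \theta_\lambda=\lambda\mathbb Eg+(1-\lambda)\mathbb Eg^2 .$$
On $S$, the function $g$ is nonnegative and vanishes only at $x^*$ [8,9]. Testing with $y$ on the segment $[x,x^*]$ gives $g\ge c|x-x^*|^2$ for a constant $c>0$. Hence $\theta_\lambda$ has a minimizer $x_\lambda$ on $S$ for each $\lambda\in[0,1]$. The points $x_1$ and $x_0$ are the LAD and LS solutions.

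For a symmetric positive definite matrix $A$, put $\bar x=\mathbb Ex^*\in S$ and
$$R(x)=\mathbb E\|x-x^*\|_A^2=\|x-\bar x\|_A^2+R(\bar x),\qquad V(x)=\operatorname{Var}g(x,\omega).\tag{1}$$

**Definition 2.1.** A weight $\lambda\in[0,1)$ is *$A$-safe* if every instance has minimizers $x_\lambda$ and $x_1$ with $R(x_\lambda)\le R(x_1)$.

**Definition 2.2.** The mapping $F$ is *matched* if $F(x,\omega)=\alpha Gx+c-\xi(\omega)$ almost surely, with $c$ constant and $\mathbb E\xi=0$. For $\pi\in(0,1]$, we write
$$\mathcal N_\pi(\Sigma)=(1-\pi)\delta_0+\pi\,\mathcal N(0,\Sigma/\pi).$$
This law has covariance $\Sigma$, and it is normal when $\pi=1$.

An affine mapping with a deterministic symmetric positive definite matrix and additive noise is matched once $\alpha G$ is chosen equal to that matrix.

Replace $x$ by $(\alpha G)^{1/2}x$ and $F$ by $(\alpha G)^{-1/2}F$. This leaves $g$ unchanged, and it transforms $A$ and the covariance of $F$ by the same congruence. **We therefore take $\alpha G=I$ from now on.** With $H=\Pi(x-F_q)$, we then have [8,9]
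$$g=\tfrac12|F_q|^2-\tfrac12\operatorname{dist}(x-F_q,S)^2,\qquad\nabla_xg=F_q+(F'-I)^\top(x-H),\tag{2}$$
where $F'$ is the Jacobian. Assumptions (A1) and (A2) permit differentiation of $\mathbb Eg$ and $\mathbb Eg^2$ under the expectation.

We use two classical facts [17,18]. If $Y\sim\mathcal N(0,\Sigma)$ and $u$ has a Lipschitz gradient, then
$$\mathbb E[Yu(Y)]=\Sigma\,\mathbb E\nabla u(Y),\qquad\operatorname{Var}u(Y)\le\mathbb E\|\nabla u(Y)\|_\Sigma^2.\tag{3}$$
A centered vector $\xi$ with a density and covariance $\Sigma$ has *Poincaré constant* $C$ if
$$\operatorname{Var}u(\xi)\le C\,\mathbb E\|\nabla u(\xi)\|_\Sigma^2\tag{4}$$
for all locally Lipschitz $u$ with $u(\xi)$ square integrable. Necessarily $C\ge1$.

**Lemma 2.1.** *If $0\le\lambda<\lambda'\le1$, then $V(x_\lambda)\le V(x_{\lambda'})$.*

**Proof.** Put $\Delta_i=\theta_i(x_\lambda)-\theta_i(x_{\lambda'})$ for $i=0,1$. Optimality gives
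$$\lambda\Delta_1+(1-\lambda)\Delta_0\le0\le\lambda'\Delta_1+(1-\lambda')\Delta_0 .$$
Thus $\Delta_0\le\Delta_1$, and then $\Delta_0\le0\le\Delta_1$. The claim follows from $V=\theta_0-\theta_1^2$ and $\theta_1\ge0$. □

The next lemma is a directional form of the bound of Courtade, Fathi and Pananjady [7, Corollary 2.5].

**Lemma 2.2.** *If (4) holds and $u$ has a Lipschitz gradient, then*
$$\|\Sigma^{-1}\mathbb E[\xi u(\xi)]-\mathbb E\nabla u(\xi)\|_\Sigma^2\le(C-1)\,\mathbb E\|\nabla u(\xi)-\mathbb E\nabla u(\xi)\|_\Sigma^2 .$$

**Proof.** After a linear change of variables and subtraction of a linear function, we may assume $\Sigma=I$ and $\mathbb E\nabla u=0$. Put $c=|\mathbb E[\xi u]|$, and choose a unit vector $v$ such that $\ell(\xi)=v\cdot\xi$ satisfies $\operatorname{Cov}(u,\ell)=c$. By (4), the form
$$\mathcal B(u_1,u_2)=C\,\mathbb E[\nabla u_1\cdot\nabla u_2]-\operatorname{Cov}(u_1,u_2)$$
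is positive semidefinite. We have $\mathcal B(u,\ell)=-c$, $\mathcal B(\ell,\ell)=C-1$ and $\mathcal B(u,u)\le C\mathbb E|\nabla u|^2-c^2$. The Cauchy–Schwarz inequality gives $c^2\le(C-1)(C\mathbb E|\nabla u|^2-c^2)$, which rearranges to the claim. □

## 3. Efficiency of the WERM solution

Let $F$ be matched. Write $F_q=x-m-\xi$, and let $\Sigma$ be the covariance of $\xi$. The function
$$\varphi(u)=\max_{y\in S}\{u\cdot y-\tfrac12|y|^2\}\tag{5}$$
is convex with $\nabla\varphi=\Pi$. We have
$$x^*=\Pi(m+\xi),\tag{6}$$
$$g(x,\omega)=\tfrac12|x|^2-(m+\xi)\cdot x+\varphi(m+\xi).\tag{7}$$

**Lemma 3.1.** *Let $F$ be matched, and put $b=\Sigma^{-1}\mathbb E[\xi\varphi(m+\xi)]$. Then $V(x)-\|x-b\|_\Sigma^2$ is constant, each $x_\lambda$ is unique, and $x_1=\Pi(m)$. Moreover,*
$$\nabla\theta_\lambda(x)=c_\lambda(x)(x-m)+2(1-\lambda)\Sigma(x-b),\qquad c_\lambda=\lambda+2(1-\lambda)\theta_1,\tag{8}$$
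*and for $\lambda<1$,*
$$(x_\lambda-b)^\top\Sigma(x_\lambda-x_1)\le0.\tag{9}$$
*If $\xi\sim\mathcal N_\pi(\Sigma)$ and $Y\sim\mathcal N(0,\Sigma/\pi)$, then*
$$b=\mathbb E\,\Pi(m+Y)\in S,\qquad\bar x=(1-\pi)x_1+\pi b.\tag{10}$$

**Proof.** By (7), $\theta_1(x)-\frac12|x-m|^2$ is constant, and $V(x)=x^\top\Sigma x-2x^\top\Sigma b+\text{const}$. Since $\theta_1\ge0$ on $S$, the function $\theta_\lambda=\lambda\theta_1+(1-\lambda)(\theta_1^2+V)$ is strictly convex on $S$. Its gradient is (8).

Optimality of $x_\lambda$ gives $\nabla\theta_\lambda(x_\lambda)\cdot(x_\lambda-x_1)\le0$. Convexity of $\theta_1$ gives
$$(x_\lambda-m)\cdot(x_\lambda-x_1)\ge\theta_1(x_\lambda)-\theta_1(x_1)\ge0 .$$
Since $c_\lambda\ge0$, inequality (9) follows.

Finally, (3) yields $\mathbb E[\xi\varphi(m+\xi)]=\pi\mathbb E[Y\varphi(m+Y)]=\Sigma\,\mathbb E\Pi(m+Y)$. Together with (6), this proves (10). □

**Theorem 3.1.** *Let $F$ be matched, $\xi\sim\mathcal N_\pi(\Sigma)$ and $A=\Sigma$. For every instance and every $\lambda\in[0,1)$,*
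$$R(x_\lambda)\le R(x_1)-(2\pi-1)\|x_\lambda-x_1\|_\Sigma^2 .$$
*In particular, all weights are safe if $\pi\ge1/2$. If $\pi=1$, then $V-R$ is constant on $S$, and $R(x_\lambda)$ is nondecreasing in $\lambda$.*

**Proof.** Put $D=x_\lambda-x_1$. Inequality (9) says that $D^\top\Sigma(b-x_1)\ge\|D\|_\Sigma^2$. By (1) and (10),
$$R(x_\lambda)-R(x_1)=\|D\|_\Sigma^2-2\pi D^\top\Sigma(b-x_1)\le(1-2\pi)\|D\|_\Sigma^2 .$$
If $\pi=1$, then $b=\bar x$, so $V-R$ is constant. Lemma 2.1 gives the monotonicity. □

Thus, for a matched mapping with normal noise, the variance of the gap equals the mean square error up to a constant. We next determine how much the LS term can gain.

**Theorem 3.2.** *Fix $\lambda\in[0,1)$. Let $\mathcal G_n$ be the supremum of $R(x_1)/R(x_\lambda)$ over all matched mappings on $\mathbb R^n$ with normal noise, with $A=\Sigma$, and over all instances in which $S$ is not a singleton. Then*
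$$\mathcal G_n=(1+o(1))\frac n{2\log n}\qquad(n\to\infty).$$

**Proof.** *Upper bound.* Let $Z\sim\mathcal N(0,I)$, and put $r^2=R(\bar x)$. We have $r>0$, since $\Pi$ is continuous and nonconstant. Define
$$\psi(z)=\varphi(m+\Sigma^{1/2}z)-\varphi(m)-\bar x\cdot\Sigma^{1/2}z,\qquad\beta=\nabla\psi(0).$$
Then $\mathbb E|\nabla\psi(Z)|^2=r^2$ and $R(x_1)=r^2+|\beta|^2$. We may assume $\beta\ne0$.

Convexity gives $\beta\cdot z\le\psi(z)\le z\cdot\nabla\psi(z)$, so $\mathbb E\psi(Z)\le\sqrt n\,r$. By (3),
$$\mathbb E(\beta\cdot Z-\sqrt n\,r)_+^2\le\operatorname{Var}\psi(Z)\le r^2 .$$
With $T=\sqrt n\,r/|\beta|$, this reads $\mathbb E(Z_1-T)_+^2\le T^2/n$. Hence $T\ge T_n$, where $T_n>0$ is the unique value giving equality. Since $\log\mathbb E(Z_1-T)_+^2\sim-T^2/2$ as $T\to\infty$, we have $T_n^2\sim2\log n$. Finally, $R(x_\lambda)\ge r^2$ gives $\mathcal G_n\le1+n/T_n^2$.

*Lower bound.* Put $a=\sqrt{n/(2\log n)}>1$. Let $S$ be the convex hull of the unit ball and the point $ae_1$. Take $m=ae_1$ and $\xi=\sigma Z$, so that $x_1=ae_1$.

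As $\sigma\to\infty$, the solution $x^*$ converges almost surely to the maximizer $y(Z)$ of $Z\cdot y$ over $S$. This maximizer is $ae_1$ if $aZ_1>|Z|$, and it is a unit vector if $aZ_1<|Z|$. On $S$ we have $\theta_1=O(\sigma)$. Testing the optimality of $x_\lambda$ at $b=\bar x$ and using (8), we get
$$2(1-\lambda)\sigma^2|x_\lambda-\bar x|^2\le c_\lambda(x_\lambda)(x_\lambda-m)\cdot(\bar x-x_\lambda)=O(\sigma).$$
Thus $x_\lambda-\bar x\to0$.

A cap $\{u:u_1\ge t\}$ of the unit sphere, with $0\le t<1$, has normalized measure at most $e^{-nt^2/2}$ [2, Lemma 2.2]. Hence $\mathbb P(aZ_1\ge|Z|)\le1/n$, and
$$\lim_{\sigma\to\infty}\frac{R(x_1)}{R(x_\lambda)}=\frac{\mathbb E|ae_1-y(Z)|^2}{\mathbb E|y(Z)-\mathbb Ey(Z)|^2}\ge\frac{(1-1/n)(a-1)^2}{1+a^2/n}=(1+o(1))\frac n{2\log n}.\qquad\square$$

The following bounds show that little is lost near the matched normal case. They do not depend on the dimension, the feasible set or the noise level.

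**Theorem 3.3.** *Let $F(x,\omega)=x+Q(x)-\xi(\omega)$, where $\xi$ satisfies (4). Let $A=\Sigma$ and $\lambda\in[0,1)$.*

(i) *If $Q$ is constant, then $R(x_\lambda)\le C\,R(x_1)$.*

(ii) *Suppose that $\Sigma=\sigma^2I$, that $Q$ is $\eta$-Lipschitz, and that $\delta:=\eta+(1+\eta)(\sqrt{C-1}+C\eta)<1/2$. Then all minimizers satisfy*
$$R(x_\lambda)\le\frac{1+2\delta}{1-2\delta}\,R(x_1).$$

**Proof.** (i) Expand (9) around $\bar x$. For vectors $u_0,u_1,u_2$ in any inner product space, $\langle u_0-u_1,u_0-u_2\rangle\le0$ implies
$$\|u_0\|^2\le\langle u_0,u_1+u_2\rangle-\langle u_1,u_2\rangle\le\tfrac12(\|u_0\|^2+\|u_1\|^2+\|u_2\|^2).$$
Therefore $\|x_\lambda-\bar x\|_\Sigma^2\le\|x_1-\bar x\|_\Sigma^2+\|b-\bar x\|_\Sigma^2$. Lemma 2.2, applied to $\varphi(m+\cdot)$, bounds the last term by $(C-1)R(\bar x)\le(C-1)R(x_1)$.

(ii) We may rescale $A$ to $I$. Put $r=x-H$. Since $H=\Pi(\xi-q-Q(x))$ and $x^*=\Pi(\xi-q-Q(x^*))$, we have
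$$|\mathbb Er-(x-\bar x)|\le\eta\sqrt{R(x)},\qquad\mathbb E|r|^2\le(1+\eta)^2R(x).$$
As a function of $\xi$, the vector $r$ is 1-Lipschitz, and $\nabla_\xi g=-r$. By (2),
$$\tfrac12\nabla V(x)=-\mathbb E[\xi g]+Q'(x)^\top\operatorname{Cov}(r,g).$$
Lemma 2.2 gives $|\sigma^{-2}\mathbb E[\xi g]+\mathbb Er|\le\sqrt{C-1}\,(\mathbb E|r|^2)^{1/2}$. For each unit vector $v$, applying (4) to $g$ and to $v\cdot r$ gives $|\operatorname{Cov}(v\cdot r,g)|\le C\sigma^2(\mathbb E|r|^2)^{1/2}$. Altogether,
$$|\sigma^{-2}\nabla V(x)-\nabla R(x)|\le2\delta\sqrt{R(x)}\qquad(x\in S).$$
Integrate this along $[\bar x,x]$. On this segment $R\le R(x)$, and its length is at most $\sqrt{R(x)}$. We obtain
$$|\sigma^{-2}V(x)-R(x)-c|\le2\delta R(x),\qquad c=\sigma^{-2}V(\bar x)-R(\bar x).$$
The claim now follows from Lemma 2.1. □

## 4. Necessity analysis

In this section $n\ge2$, and $\lambda\in[0,1)$ is a fixed $A$-safe weight. We test safety on thin planar sets, which reproduce a large family of scalar problems.

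Fix $z\in\mathbb R^n$ and a unit vector $v$, and put
$$X=-v\cdot\big(F(z,\omega)-\mathbb EF(z,\omega)\big),\qquad d(t)=t-v\cdot\big(F(z+tv,\omega)-F(z,\omega)\big).$$
The variable $X$ is centered and has variance $\sigma^2>0$. The random function $d$ satisfies $d(0)=0$. Its first two derivatives are bounded on bounded sets, uniformly in $\omega$.

Call $p:\mathbb R\to\mathbb R$ *admissible* if $p'>0$ and $p$ is the sum of a translate of $\tanh$, a constant, and a function in $C_c^\infty(\mathbb R)$. Let $k$ be a primitive of $p$, and let $J$ be the closure of $p(\mathbb R)$. The conjugate $k^*$ is finite and continuous on $J$. In the interior of $J$ we have $(k^*)'=p^{-1}$ and $(k^*)''\ge1/\sup p'$.

For $\varepsilon>0$ and $\tau\in J$, define
$$\Gamma(\tau)=k^*(\tau)+k(U)-\tau U,\qquad U=X+d(\varepsilon\tau).\tag{11}$$
Then $\Gamma\ge0$, with equality exactly when $\tau=p(U)$. In the interior of $J$,
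$$\Gamma'(\tau)=p^{-1}(\tau)-U+\varepsilon d'(\varepsilon\tau)\big(p(U)-\tau\big),\qquad\Gamma''=(k^*)''+O(\varepsilon).\tag{12}$$
We take $\varepsilon$ so small that $\Gamma$ is strictly convex, $h(\tau):=k^*(\tau)-\varepsilon\tau^2/2$ is convex, and $\tau\mapsto p(U)$ is a contraction. Then $\Gamma$ has a unique zero $\tau^*(\omega)$, which lies in the interior of $J$. Put $s=\mathbb E\tau^*$.

**Lemma 4.1.** *If $\mathbb E\Gamma'(s)=0$, then $\operatorname{Cov}(\Gamma(s),\Gamma'(s))=0$.*

**Proof.** Choose a unit vector $w\perp v$, and let $K=\{(\tau,u):\tau\in J,\ h(\tau)\le u\le\max_Jh\}$. For $\gamma>0$, consider the instance
$$S_\gamma=\{z+\varepsilon\tau v+\gamma uw:(\tau,u)\in K\},\qquad q_\gamma=-\mathbb EF(z,\omega)+\frac\varepsilon\gamma\,w .$$
Let $x,y\in S_\gamma$ have coordinates $(\tau,u)$ and $(\tau',u')$. As $\gamma\to0$, uniformly on $K$,
$$F_{q_\gamma}(x,\omega)\cdot(x-y)-\tfrac12|x-y|^2=\varepsilon\Big[\frac\varepsilon2(\tau^2-\tau'^2)-(\tau-\tau')U+u-u'\Big]+O\big(\gamma(1+|F(z,\omega)|)\big).$$
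Maximizing over $(\tau',u')$ gives
$$g(x,\omega)=\varepsilon\big[\Gamma(\tau)+u-h(\tau)\big]+O\big(\gamma(1+|F(z,\omega)|)\big).$$

This expansion has two consequences. First, the coordinates of $x^*(\omega)$ converge to $(\tau^*,h(\tau^*))$, the only zero of the bracket. Hence $R$ converges uniformly on $K$ to $\varepsilon^2\|v\|_A^2\,\mathbb E(\tau-\tau^*)^2$.

Second, $\theta_\lambda$ and $\theta_1$ converge uniformly on $K$, and their limits are strictly increasing in $u$. So every cluster point of the coordinates of $x_\lambda$ has the form $(\tau_\lambda,h(\tau_\lambda))$, where $\tau_\lambda$ minimizes
$$\Theta_\lambda=\lambda\varepsilon\,\mathbb E\Gamma+(1-\lambda)\varepsilon^2\,\mathbb E\Gamma^2$$
on $J$. The same holds for the weight 1.

Passing to a subsequence in Definition 2.1, we obtain minimizers with $|\tau_\lambda-s|\le|\tau_1-s|$. If $\mathbb E\Gamma'(s)=0$, strict convexity gives $\tau_1=s$, and thus $\tau_\lambda=s$. Since $s$ is interior to $J$, we get $\Theta_\lambda'(s)=0$. Therefore $\mathbb E[\Gamma(s)\Gamma'(s)]=0$, which is the claim. □

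Let $\mathcal P$ be the set of admissible $p$ with $p(0)=\mathbb Ep(X)=0$. This set is nonempty. Indeed, the continuous function $c\mapsto\mathbb E\tanh(X+c)-\tanh c$ has integral $2\mathbb EX=0$ over $\mathbb R$. It therefore vanishes at some $c$, and $\tanh(\cdot+c)-\tanh c\in\mathcal P$.

Fix $p_1\in C_c^\infty(\mathbb R)$ with $p_1(0)=0$ and $\mathbb Ep_1(X)=1$. Let $k_1$ be a primitive of $p_1$, and put $\rho=\mathbb E[Xk_1(X)]$.

**Lemma 4.2.** *Every $p\in\mathcal P$ satisfies*
$$\mathbb E[Xk(X)]=0.\tag{13}$$
*If $d$ is deterministic and $\kappa=d'(0)$, then also*
$$\kappa\,\big(\rho\,\mathbb E[p(X)p'(X)]+\mathbb E[k(X)p(X)]\big)=0.\tag{14}$$

**Proof.** Apply the construction above to $p_a=p+ap_1$, which is admissible for small $|a|$. All estimates are uniform in such $a$.

The number $s$ is continuous in $a$, and $s=\mathbb Ep_a(X)+O(\varepsilon)=a+O(\varepsilon)$. By (12), $\mathbb E\Gamma'(s)=p_a^{-1}(s)+O(\varepsilon)$. Near zero, $p_a^{-1}(s)$ has the sign of $s$ and is comparable to it. Hence $\mathbb E\Gamma'(s)$ has opposite signs at $a=\pm c\varepsilon$ when the constant $c$ is large. It therefore vanishes at some $a=O(\varepsilon)$, and we use this $a$.

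Now $s=O(\varepsilon)$, and up to deterministic terms,
$$\Gamma(s)=k(X)+O(\varepsilon(1+|X|)),\qquad\Gamma'(s)=-X+O(\varepsilon).$$
Lemma 4.1 and the limit $\varepsilon\to0$ give (13).

Let $d$ be deterministic. At $\tau=s$ we have $d(\varepsilon s)=O(\varepsilon^2)$ and $\mathbb Ep_a(U)-s=O(\varepsilon)$. So $\mathbb E\Gamma'(s)=0$ and (12) imply $s=O(\varepsilon^2)$. On the other hand, the equation $\tau^*=p_a(X+d(\varepsilon\tau^*))$ gives
$$\tau^*=p_a(X)+\varepsilon\kappa\,p(X)p'(X)+O(\varepsilon^2).$$
Taking expectations, we find $a=-\varepsilon\kappa\,\mathbb E[p(X)p'(X)]+O(\varepsilon^2)$. Up to deterministic terms, we now have
$$\Gamma(s)=k(X)+ak_1(X)+O(\varepsilon^2(1+|X|)),\qquad\Gamma'(s)=-X+\varepsilon\kappa\,p(X)+O(\varepsilon^2).$$
By (13) and $\mathbb Ep(X)=0$, their covariance is $-a\rho+\varepsilon\kappa\,\mathbb E[k(X)p(X)]+O(\varepsilon^2)$. It vanishes by Lemma 4.1. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (14). □

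**Theorem 4.1.** *Let $n\ge2$, and let (A1) and (A2) hold. Suppose that some $\lambda\in[0,1)$ is $A$-safe for some $A$. Then, for every $z$, the vector $F(z,\omega)-\mathbb EF(z,\omega)$ has law $\mathcal N_\pi(\Sigma)$ for some $\pi\in(0,1]$ and some $\Sigma$, both possibly depending on $z$.*

**Proof.** Let $\tilde p\in C_c^\infty(\mathbb R)$ satisfy $\tilde p(0)=0$, and let $\tilde k$ be its primitive with $\tilde k(0)=0$. Adding a small multiple of $\tilde p-\mathbb E[\tilde p(X)]\,p_1$ to an element of $\mathcal P$ gives another element of $\mathcal P$. So (13) implies
$$\mathbb E[X\tilde k(X)]=\rho\,\mathbb E\tilde p(X).$$
By truncation and dominated convergence, this extends to all bounded smooth $\tilde p$ with $\tilde p(0)=0$.

Take $\tilde p(x)=e^{itx}-1$. The characteristic function $\chi$ of $X$ then satisfies
$$\chi'(t)=-t\big(\sigma^2+\rho(\chi(t)-1)\big),\qquad\chi(0)=1 .$$
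The solution is unbounded if $\rho\le0$. Hence $\rho>0$, and
$$\chi(t)=1-\pi_v+\pi_ve^{-\rho t^2/2},\qquad\pi_v=\sigma^2/\rho .$$
The mean value of $\chi$ over $[-T,T]$ tends to $\mathbb P(X=0)$ as $T\to\infty$. Thus $\pi_v=\mathbb P(X\ne0)\in(0,1]$.

Put $\zeta=F(z,\omega)-\mathbb EF(z,\omega)$, $\Sigma=\operatorname{Cov}\zeta$ and $\pi=\mathbb P(\zeta\ne0)$. By Fubini's theorem, $\pi_v=\pi$ for almost every unit vector $v$. So the characteristic function of $\zeta$ equals $1-\pi+\pi\exp(-u^\top\Sigma u/(2\pi))$ for almost every $u$. By continuity, it does so for all $u$. □

**Corollary 4.1.** *Let $n\ge2$, and let (A1) and (A2) hold. If $F(0,\omega)$ is bounded, for example if there are finitely many scenarios, then no $\lambda\in[0,1)$ is $A$-safe for any $A$.*

For the rest of this section, the nonlinear perturbation is deterministic:
$$F(x,\omega)=M(\omega)x+Q(x)-\xi(\omega),\qquad\mathbb E\xi=0.\tag{15}$$
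By Theorem 4.1 with $z=0$, we have $\xi\sim\mathcal N_\pi(\Sigma)$.

**Lemma 4.3.** *There are a deterministic skew-symmetric matrix $B$ and a vector $c$ such that $F(x,\omega)=(I+B)x+c-\xi(\omega)$ almost surely.*

**Proof.** Put $N=M-\mathbb EM$, so that $\|N\|\le2L$ by (A1). Fix a unit vector $v$. By Theorem 4.1, $X_z=v\cdot(\xi-Nz)$ is a mixture of $\delta_0$ and a centered normal law, whose variance we denote by $\rho_z$. Thus $\log\mathbb P(X_z>t)\sim-t^2/(2\rho_z)$ as $t\to\infty$.

Since $|X_z-X_0|\le2L|z|$, it follows that $\rho_z=\rho_0$. So $\mathbb EX_z^2\le\rho_0$ for all $z$. The quadratic form $z\mapsto\mathbb E(v\cdot Nz)^2$ is therefore bounded, and hence zero. This gives $N=0$ almost surely. Consequently $F=f(x)-\xi$ with $f$ deterministic, and (14) applies.

Suppose that $\kappa=1-v^\top f'(z)v$ is nonzero for some $z$ and $v$. The expression in parentheses in (14) is a quadratic form $\mathcal Q(p)$, and it vanishes on $\mathcal P$.

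Choose a nonzero $\tilde k\in C_c^\infty((0,\infty))$ such that $\tilde p=\tilde k'$ has $\mathbb E\tilde p(X)=0$. A linear combination of two bump functions with disjoint supports will do. For $p\in\mathcal P$ and small $t$, we have $p+t\tilde p\in\mathcal P$. The coefficient of $t^2$ in $\mathcal Q(p+t\tilde p)$ is then zero, that is, $\mathcal Q(\tilde p)=0$. But the normal component of $X$ has variance $\rho$, so (3) gives
$$\mathcal Q(\tilde p)=\frac12\mathbb E[X\tilde p(X)^2]+\frac1{2\rho}\mathbb E[X\tilde k(X)^2]>0,$$
a contradiction.

Hence $v^\top f'(z)v=1$ for all $z$ and all unit $v$. The mapping $f_0(x)=f(x)-f(0)-x$ therefore satisfies $(f_0(x)-f_0(y))\cdot(x-y)=0$ and $f_0(0)=0$. It follows that $f_0(x)\cdot y=-f_0(y)\cdot x$, so $f_0$ is linear and skew-symmetric. □

**Lemma 4.4.** *The matrix $B$ is zero, so $F$ is matched.*

**Proof.** Suppose that $B\ne0$, and write $M=I+B$. The eigenvalues of $B$ are purely imaginary and not all zero, so $\det M>1$. Hence there is a unit vector $v$ with
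$$v^\top M^{-1}\Sigma M^{-\top}v<v^\top\Sigma v.\tag{16}$$
In particular, $B^\top v\ne0$.

Take $q=-c$ and $S=\{y:v\cdot y\le T\}$, and let $T\to\infty$. Put $X=v\cdot\xi$, $W=(X-T)_+$ and $\epsilon_T=\mathbb EW>0$. The normal tail gives $\epsilon_T\to0$ and $\mathbb EW^2+\mathbb EW^3=O(\epsilon_T)$. By (2),
$$g(x,\omega)=\tfrac12|Mx-\xi|^2-\tfrac12(X-v\cdot Bx-T)_+^2 .$$

*The mean solution.* The optimality conditions are satisfied by
$$x^*=M^{-1}\Big(\xi-\frac{(v\cdot M^{-1}\xi-T)_+}{v\cdot M^{-1}v}\,v\Big).$$
By (16), $\mathbb E(v\cdot M^{-1}\xi-T)_+\le\epsilon_T$. Thus $\bar x=O(\epsilon_T)$.

*The LAD solution.* The function $g(\cdot,\omega)$ is a maximum of quadratics with Hessian $M+M^\top-I=I$, so $\theta_1$ is 1-strongly convex. Since $0\in S$, we get $|x_1|\le|\nabla\theta_1(0)|=|B^\top v|\,\epsilon_T$.

*The WERM solution.* Using the symmetry of $\xi$, we compute
$$\nabla\theta_\lambda(0)=\mathbb E\big[\lambda W+(1-\lambda)(|\xi|^2-W^2)W\big]B^\top v+(1-\lambda)M^\top\mathbb E[W^2\xi].$$
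On $\{W>0\}$ we have $|\xi|^2-W^2\ge X^2-W^2\ge T^2$. Moreover,
$$\mathbb E[W^2\xi]=\frac{\Sigma v}{v^\top\Sigma v}\,\mathbb E[W^2(W+T)]=O(T\epsilon_T).$$
Hence $|\nabla\theta_\lambda(0)|\ge c_1T^2\epsilon_T$ for large $T$, with $c_1>0$.

On the unit ball, $\nabla\theta_\lambda$ is Lipschitz with a constant independent of $T$. If $|x_\lambda|\le1<T$, then $x_\lambda$ is interior to $S$ and $\nabla\theta_\lambda(x_\lambda)=0$. So every minimizer satisfies $|x_\lambda|\ge\min\{1,c_2T^2\epsilon_T\}$, with $c_2>0$.

By (1), $R(x_\lambda)>R(x_1)$ for large $T$. This contradicts safety. □

**Lemma 4.5.** *The matrix $A$ is a positive multiple of $\Sigma$. If $\lambda=0$, then $\pi\ge1/2$.*

**Proof.** By Lemma 4.4, we may use Lemma 3.1, and $m$ may be chosen freely.

Suppose that $A$ is not a multiple of $\Sigma$. Then there is a vector $u$ with $Au$ and $\Sigma u$ linearly independent. Choose $w$ with $w^\top Au=0$ and $w^\top\Sigma u\ne0$, and let
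$$S=\{t'u+rw:|t'|\le1,\ 0\le r\le1\}.$$
Take $\nu$ in the span of $u$ and $w$ with $\nu\cdot u=0$ and $\nu\cdot w=-1$. Put $m=tu+T\nu$, where $|t|\le1$ and $T>0$. Then $x_1=tu$.

By (10), $b=b_1u+b_2w$ is continuous in $t$ and lies in the relative interior of $S$. Thus $|b_1|<1$ and $b_2>0$. By the intermediate value theorem, for each $T$ we can choose $t\in(-1,1)$ with $b_1=t$. Then $\bar x=x_1+\pi b_2w$. Since $w^\top Au=0$, the point $x_1$ is the unique minimizer of $R$ on the edge $\{r=0\}$.

We claim that $x_\lambda$ lies on this edge when $T$ is large. In the maximum defining $g(x,\omega)$, restrict $y$ to the chord of $S$ through $x$ parallel to $u$. The resulting lower bound for $\theta_1(x)$ does not involve $T$, and it is continuous in $(x,t)\in S\times[-1,1]$. It is positive because $u\cdot\xi$ is unbounded in both directions. So $c_\lambda$ is bounded below by a positive constant, uniformly in $T$. By (8),
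$$w\cdot\nabla\theta_\lambda(x)=c_\lambda(x)\big(T+O(1)\big)+O(1)>0\qquad\text{on }S$$
for large $T$, which proves the claim.

Finally, $u\cdot\nabla\theta_\lambda(x_1)=-2(1-\lambda)b_2\,u^\top\Sigma w\ne0$ and $|t|<1$, so $x_\lambda\ne x_1$. Hence $R(x_\lambda)>R(x_1)$, a contradiction.

Now let $\lambda=0$. For a unit vector $v$, take $S=[-\varepsilon v,\varepsilon v]$ and $m=x_1=\varepsilon v$, and let $\varepsilon\to0$. By symmetry, $\mathbb E\Pi(Y)=0$. Also $|\Pi(m+Y)-\Pi(Y)|\le\varepsilon\mathbf 1_{\{|v\cdot Y|\le2\varepsilon\}}$. Hence (10) gives
$$b=O(\varepsilon^2),\qquad\bar x=(1-\pi)\varepsilon v+O(\varepsilon^2).$$
Testing the optimality of $x_0$ at $b$ and using (8), we get
$$\|x_0-b\|_\Sigma^2\le\theta_1(x_0)\,|x_0-m|\,|x_0-b| .$$
Since $\theta_1=O(\varepsilon)$ on $S$, it follows that $x_0=O(\varepsilon^2)$. Therefore
$$\varepsilon^{-1}\|x_0-\bar x\|_A\to(1-\pi)\|v\|_A,\qquad\varepsilon^{-1}\|x_1-\bar x\|_A\to\pi\|v\|_A .$$
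Safety forces $1-\pi\le\pi$. □

We can now state the characterization in the original coordinates.

**Theorem 4.2.** *Let $n\ge2$, and let $F$ have the form (15) and satisfy (A1) and (A2). Let $\Sigma$ be the covariance of $\xi$. The following statements are equivalent.*

(a) *Every $\lambda\in[0,1)$ is $A$-safe.*

(b) *The pure LS weight $\lambda=0$ is $A$-safe.*

(c) *$F(x,\omega)=\alpha Gx+c-\xi(\omega)$ almost surely for some $c$, the noise $\xi$ has law $\mathcal N_\pi(\Sigma)$ with $\pi\ge1/2$, and $A$ is a positive multiple of $\Sigma$.*

*If any single $\lambda\in[0,1)$ is $A$-safe, then (c) holds with $\pi\ge1/2$ replaced by $\pi>0$. In particular, when $\mathbb P(\xi=0)=0$, a given $\lambda\in[0,1)$ is $A$-safe if and only if $F$ is matched, $\xi$ is normal, and $A$ is a positive multiple of $\Sigma$.*

**Proof.** Statement (a) contains (b), and (c) implies (a) by Theorem 3.1. The implication from (b) to (c), and the assertion about a single weight, follow from Theorem 4.1 and Lemmas 4.3–4.5. If $\mathbb P(\xi=0)=0$, then $\pi=1$, and Theorem 3.1 gives the remaining implication. □

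## 5. Conclusions

The regression analogy behind the WERM model has an exact counterpart. For mappings of the form (15) satisfying (A1) and (A2), with $n\ge2$ and atomless noise, the LS term never increases the mean square error precisely when the noise is normal, the mapping is matched, and the error is measured by the noise covariance. In that case it can reduce the error by a factor as large as $(1+o(1))n/(2\log n)$.

Three cases are not settled here. The converse uses $n\ge2$. For a general random perturbation $Q(x,\omega)$, we prove only the necessary condition of Theorem 4.1. For $\pi<1/2$, we do not determine which weights in $(0,1)$ are safe.
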